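# The sparsest solution of a penalized generalized eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest number $M$ of variables, out of $p$, that an $\ell_1$-penalized generalized eigenvalue problem can select as the tuning parameter varies. We bound $M$ from both sides for arbitrary matrices, compute it in rank one, and find its asymptotically smallest value over correlation matrices of a given rank. For Gaussian data we prove a sharp transition. Below an explicit signal level $M/p$ converges to a constant $\rho\approx0.355$, whereas the previously known bound is $o(p)$. Above that level $M=o(p)$. In a spiked model with $s$ relevant variables, the $\ell_1$ penalty therefore needs of order $\sqrt{sp}$ observations, against $s\log(p/s)$ for the $\ell_1$ constraint.

## 1 Introduction

Principal components and discriminant vectors are hard to interpret when they involve thousands of variables. Since Tibshirani (1996), the usual remedy has been to control the $\ell_1$ norm. Given a positive semidefinite $p\times p$ matrix $Q\ne0$ and a positive definite matrix $C$, one solves either

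$$\text{maximize}\quad v^\top Qv-\lambda\|v\|_1\quad\text{subject to}\quad v^\top Cv\le1,\tag{1}$$

as in Witten & Tibshirani (2011), or

$$\text{maximize}\quad v^\top Qv\quad\text{subject to}\quad v^\top Cv\le1,\ \|v\|_1\le\tau,\tag{2}$$

as in Jolliffe et al. (2003) and Witten et al. (2009).

Gaynanova, Booth & Wells (2014) showed that these problems are not equivalent. As $\lambda$ passes a value $\lambda_0$, the solution of (1) can fall from hundreds of variables directly to zero. They proved that a nonzero solution has at least $m_\lambda$ nonzero components, where $m_\lambda$ is computed from the rows of $Q$. This bound equals one for small $\lambda$, and $\lambda_0$ was read from simulations. It therefore does not by itself control

$$M=\min\{\|v\|_0:\ v\ne0\text{ solves (1) for some }\lambda\ge0\}.$$

An earlier paper (Gaynanova, Booth & Wells 2013, Section 3.3) gives a lower bound on $M$ when $Q$ has rank one and $C$ is diagonal, and leaves higher rank and nondiagonal $C$ open. We know of no later improvement of either bound.

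Other related work addresses different questions. Journée et al. (2010) penalize $(v^\top Qv)^{1/2}$, Vu & Lei (2012) obtain convergence rates for (2), and Dey et al. (2017) compare (2) with its $\ell_0$ version. The theory of Loh & Wainwright (2015) for nonconvex penalized estimators keeps an $\ell_1$ side constraint, which (1) lacks.

Our aim is to determine $M$. We obtain

1. bounds on $M$ from both sides for every $Q$ and $C$, and its exact value when $Q$ has rank one and $C=I$;
2. the bound $M\ge\kappa^2p/\{r(r+2)\}$ for every correlation matrix of rank $r$, with an asymptotically optimal constant $\kappa\approx1.559$;
3. a sharp threshold between $M\asymp p$ and $M=o(p)$ for correlated Gaussian data, and the limit of $M/p$ for standardized variables (Propositions 5 and 6, our main results);
4. the signal strength, including the constant, that (1) needs to recover a sparse discriminant vector or principal component.

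Section 2 sets up notation and Section 3 locates the drop to zero. Section 4 contains the bounds on $M$. Section 5 computes the duality gap, Section 6 treats discriminant analysis and principal component analysis, and Section 7 lists open cases. All proofs are in the Appendix.

## 2 Generalized eigenvalue problem

A solution always means a global maximizer. We write $\|v\|_C=(v^\top Cv)^{1/2}$, and $\|\cdot\|$ for the operator norm. Define

$$\lambda_0=\Lambda(Q)=\max_{v\ne0}\frac{v^\top Qv}{\|v\|_1\|v\|_C}.\tag{3}$$

Among the maximizers with $\|v\|_C=1$, let $v_0$ have the smallest $\ell_1$ norm, and put $\tau_0=\|v_0\|_1$. Let $T_\tau$ be the feasible set of (2) and $f(\tau)^2$ its optimal value. Then $\lambda_0=\max_{\tau>0}f(\tau)^2/\tau$, and the maximum is attained at $\tau_0$.

Soft thresholding is denoted by $S_t(y)_j=\operatorname{sign}(y_j)(|y_j|-t)_+$. It satisfies

$$\max_{\|v\|_2\le1}\{y^\top v-t\|v\|_1\}=\|S_t(y)\|_2,\tag{4}$$

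with maximizer $S_t(y)/\|S_t(y)\|_2$ when $S_t(y)\ne0$.

For $C=I$, Algorithm 1 of Gaynanova et al. (2014) starts from a leading unit eigenvector $v^{(0)}$ of $Q$. It takes $v^{(k)}$ to be $S_{\lambda/2}(Qv^{(k-1)})$ scaled to unit length, and replaces it by zero if its objective is negative.

## 3 Location of the drop to zero

The first result shows that (3) is the drop point, and that the solution at this point controls the whole path.

**Proposition 1.** *Problem (1) has a nonzero solution if and only if $\lambda\le\lambda_0$. The nonzero solutions at $\lambda_0$ are the maximizers of (3) with $\|v\|_C=1$. Every nonzero solution $v$, at any $\lambda$, satisfies*

$$\|v\|_C=1,\qquad\|v\|_1\ge\tau_0,\qquad v^\top Qv\ge\lambda_0\tau_0.$$

Write $Q=X^\top X$, where $X\in\mathbb R^{r\times p}$ has columns $x_j$. The letter $\omega$ always denotes a unit vector in $\mathbb R^r$. Following Journée et al. (2010), consider $H(t)=\max_\omega\|S_t(X^\top\omega)\|_2$. Let $t_0$ be the largest maximizer of $tH(t)$.

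**Proposition 2.** *Let $C=I$. Then $\lambda_0=4t_0H(t_0)$ and $t_0\le\max_j\|x_j\|_2/2$. Every nonzero solution $v$ is a positive multiple of $S_t(X^\top\omega)$, where*

$$\omega=\frac{Xv}{\|Xv\|_2},\qquad t=\frac{\lambda}{2\|Xv\|_2}\le t_0.$$

*If $\omega$ attains $H(t_0)$, then $S_{t_0}(X^\top\omega)/H(t_0)$ is a solution at $\lambda_0$.*

In rank one, Gaynanova et al. (2013) showed that solutions select the largest components of the eigenvector. Proposition 2 says where this selection stops.

**Corollary 1.** *If $C=I$ and $Q=ll^\top$, then $M=\#\{j:|l_j|>t_0\}$, where $t_0$ is the largest maximizer of $t^2\sum_j(|l_j|-t)_+^2$.*

*Example:* Gaynanova et al. (2014) draw the $l_j$ uniformly from $[0,1]$ and then normalize $l$. Before normalization, $p^{-1}t^2\sum_j(l_j-t)_+^2$ converges uniformly to $t^2(1-t)^3/3$, which is maximized at $t=2/5$. Hence $M/p\to3/5$, and after normalization $\lambda_0\approx1.288/\sqrt p$. For $p=500$ this gives $M\approx300$ and $\lambda_0\approx0.058$. They report a drop from about 300 variables at $\lambda\approx0.06$, where their bound gives about 150.

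## 4 Lower bound on the number of non-zero components

### 4.1 Arbitrary matrices

Let $q_i(k)$ consist of the $k$ entries of largest magnitude in the $i$th row $q_i$ of $Q$. Let $\Lambda_k$ be the maximum in (3) restricted to $\|v\|_0\le k$. For $\lambda\le\lambda_0$ put

$$R_k=\frac{\max_i\|q_i(k)\|_2}{\sqrt{\sigma_{\min}(C)}},\qquad m_\lambda=\min\{k:R_k\ge\lambda\},\qquad k_\lambda=\min\{k:\Lambda_k\ge\lambda\}.$$

Up to the treatment of ties, $m_\lambda$ is the bound of Gaynanova et al. (2014). The inequality $v^\top Qv\le\|v\|_1\|Qv\|_\infty$ gives $\Lambda_k\le R_k$. A nonzero solution at $\lambda$ thus has at least $k_\lambda\ge m_\lambda$ nonzero components. We now remove the dependence on $\lambda$.

**Proposition 3.**

*(a) If $C=I$, then $M\ge m_{\lambda_0}$. For every $C$, $M\ge m_{0.78\lambda_0}$.*

*(b) We have $k_{b\lambda_0}\le M\le k_{\lambda_0}$, with $b=2/\sqrt5$ if $C=I$. For every $C$ one may take $b=(1+\sqrt\chi)^{-1/2}$, where $\chi=\max_jC_{jj}/\sigma_{\min}(C)$.*

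For $C=I$, the largest value of the earlier bound is therefore valid along the entire path. The lower bounds remain true if $\lambda_0$ is replaced by the ratio in (3) at any test vector.

The next results involve two constants. For $Z\sim N(0,1)$ let $a_0(t)=P(|Z|>t)$ and $a_k(t)=E(|Z|-t)_+^k$, $k=1,2$. The equation $a_2(t)=ta_1(t)$ has a unique root $t_*\approx0.925$. Set

$$\rho=a_0(t_*)\approx0.355,\qquad\kappa=4t_*\sqrt{a_2(t_*)}\approx1.559.$$

**Proposition 4.** *Let $C=I$. If $Q$ has unit diagonal and rank at most $r$, then*

$$M\ge\frac{\kappa^2p}{r(r+2)}.$$

*If $r\to\infty$ and $p/r^2\to\infty$, there are such matrices with $M=(1+o(1))\kappa^2p/r^2$.*

For a sample correlation matrix of $n$ observations, $M$ is thus at least of order $p/n^2$, whatever the data.

### 4.2 Gaussian data

For random data $M$ is usually much larger. Let

$$Q=X^\top X,\qquad X=A+Y\Sigma^{1/2},\qquad\bar Q=EQ=A^\top A+r\Sigma,$$

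where $Y\in\mathbb R^{r\times p}$ has independent $N(0,1)$ entries. The deterministic quantities $r,A,\Sigma,C$ may depend on $p$. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one.

**Condition A.** For a constant $K\ge1$, $\operatorname{rank}(A)\le K$, and the diagonal entries of $\Sigma$ and the eigenvalues of $C$ lie in $[1/K,K]$. Moreover, $\|\bar Q\|=o(p)$.

The variables need not be independent and the signal need not be sparse. We measure the signal by the population drop point $\bar\lambda=\Lambda(\bar Q)$, and the noise by

$$\nu=\sup_{\tau>0}\frac{w(\tau)^2}{\tau},\qquad w(\tau)=E\max_{v\in T_\tau}h^\top v,\qquad h\sim N(0,\Sigma).$$

**Proposition 5.** *Under Condition A, $\nu\asymp\sqrt p$ and the following hold.*

*(a) $\lambda_0=(1+o_P(1))\max(\bar\lambda,\nu)$.*

*(b) If $\limsup\bar\lambda/\nu<1$, then $M\ge cp$ w.h.p., where $c>0$ depends only on $K$.*

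*(c) If $\liminf\bar\lambda/\nu>1$, then $M=o_P(p)$.*

For standardized variables, neither the noise level nor the limit of $M/p$ below it depends on the rank or the correlations.

**Proposition 6.** *Assume Condition A, $C=I$ and $p^{-1}\sum_j|\Sigma_{jj}-1|\to0$. Then $\nu/\sqrt p\to\kappa$ and the following hold.*

*(a) In probability,*

$$\frac Mp\to\begin{cases}\rho&\text{if }\limsup\bar\lambda/\sqrt p<\kappa,\\0&\text{if }\liminf\bar\lambda/\sqrt p>\kappa.\end{cases}$$

*(b) Whatever the value of $\bar\lambda$, for each $\epsilon>0$, w.h.p. no solution at any $\lambda$ has $\epsilon p\le\|v\|_0\le(\rho-\epsilon)p$.*

*(c) In the first case of (a), $m_{\lambda_0}=o_P(p)$. Moreover, for each $\epsilon>0$, w.h.p. every nonzero iterate $v^{(k)}$, $k\ge1$, of Algorithm 1, at every $\lambda$, has at least $(\rho-\epsilon)p$ nonzero components.*

*Propositions 5 and 6 remain true, with the same $\bar\lambda$ and $\nu$, if $X$ is replaced by $XD$ for a data-dependent diagonal matrix $D$ with $\|D-I\|=o_P(1)$.*

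Part (c) shows that the earlier bound captures a vanishing fraction of $M$, even at its best value. The final sentence allows scaling by estimated standard deviations.

## 5 $\ell_1$ penalty versus $\ell_1$ constraint

Gaynanova et al. (2014) exhibit a duality gap in an example with $p=2$. We can evaluate the gap for all $\tau<\tau_0$. Let $V(\lambda)$ be the optimal value of (1), so that the dual value of (2) is $\min_{\lambda\ge0}\{V(\lambda)+\lambda\tau\}$.

**Corollary 2.** *For $0<\tau<\tau_0$ the dual value equals $\lambda_0\tau$ and is strictly larger than $f(\tau)^2$. No solution of (2) with such $\tau$ solves (1). In the first case of Proposition 6(a), $\tau_0/\sqrt p\to a_1(t_*)/\sqrt{a_2(t_*)}\approx0.455$ in probability.*

The gap arises because a dense vector fitted to the noise has $v^\top Qv$ of order $p$ but $\ell_1$ norm only of order $\sqrt p$. Suppressing it takes $\lambda\approx\kappa\sqrt p$. A penalty of that size also suppresses every signal with $\bar\lambda<\kappa\sqrt p$. The constraint excludes dense vectors directly.

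## 6 Variable selection with $\ell_1$ penalty

### 6.1 Fisher's Linear Discriminant Analysis

Consider two Gaussian groups of sizes $n_1$ and $n_2$, with $n=n_1+n_2$ and $N=n_1n_2/n$. Their common covariance matrix $\Sigma$ has unit diagonal. Their means differ by $\pm\gamma$ on a set $J$ of $s$ variables and agree elsewhere. After scaling by the pooled standard deviations, the method of Witten & Tibshirani (2011) is (1) with $C=I$ and $Q\propto ll^\top$, where $l$ is the vector of two-sample $t$-statistics.

**Corollary 3.** *Suppose that $\|\Sigma\|=o(p)$, $\log p=o(n)$, $s\log^2p=o(p)$ and $N\gamma^2\sqrt{s/p}\to\beta\in[0,\infty)$.*

*(a) If $\beta<\kappa$, then $M/p\to\rho$ in probability.*

*(b) If $\beta>\kappa$, then w.h.p. some solution of (1) has support $J$.*

*(c) If $N\gamma^2\ge9\log p$, then w.h.p. some solution of (2) has support $J$.*

The penalty thus needs $N\gamma^2$ to reach $\kappa\sqrt{p/s}$, while order $\log p$ suffices for the constraint.

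### 6.2 Principal Component Analysis

Here $A=0$, $r=n$ and $C=I$. For $\Sigma=I$ we have $\bar\lambda=n$, so the transition is at $p\approx0.41n^2$. For $n=50$ this is about 1030. It lies between the dimensions 500 and 2000 simulated by Gaynanova et al. (2014), which is consistent with their seeing a drop in only three of four scenarios.

A lower bound of order $p$ holds without normality and without a condition on $\|\bar Q\|$.

**Proposition 7.** *Let $X=Y\Sigma^{1/2}$, where $\Sigma$ is any correlation matrix. Suppose that the $n$ rows $y_i$ of $Y$ are independent, $Ey_iy_i^\top=I$, and $E\exp\{(u^\top y_i)^2/K^2\}\le2$ for all unit $u$. If $n\to\infty$ and $\limsup n\Lambda(\Sigma)/\sqrt p<\kappa$, then $p/M=O_P(1)$.*

We return to Gaussian data and take $\Sigma=I+\theta\xi\xi^\top$. Here $\theta>0$ is fixed, and $\xi$ has $s$ nonzero entries, all equal to $\pm s^{-1/2}$.

**Proposition 8.** *Suppose that $s\to\infty$, $s=o(p)$ and $n\theta/\sqrt{sp}\to\beta\in[0,\infty)$. The following limits hold in probability.*

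*(a) If $\beta<\kappa$, then $\sup|\xi^\top v|\to0$, where the supremum is over all solutions of (1) at all $\lambda$.*

*(b) If $\kappa<\ell<\beta$, then $|\xi^\top v|\to1$ for the solutions of (1) at $\lambda=\ell\sqrt p$.*

*(c) If $n/\{s\log(p/s)\}\to\infty$, then $|\xi^\top v|\to1$ for the solutions of (2) at $\tau=\sqrt s$.*

Part (c) is of the type proved by Vu & Lei (2012) and is included for comparison.

## 7 Discussion

Below the threshold of Proposition 6, the penalized problem selects either nothing or more than a third of the variables. This holds for all $\lambda$ at once, so no tuning rule can correct it. Several cases remain open. We have not identified the limit of $M/p$ for general $C$ or for non-Gaussian data, nor its behaviour exactly at the threshold. Factors with $\|\bar Q\|\asymp p$ are covered by the bounds of Propositions 3, 4 and 7, but not by the exact asymptotics.

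## Appendix

### Auxiliary results.

We use three published inequalities.

* *Gaussian concentration* (Boucheron et al. 2013, Theorems 3.20 and 5.6). If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le L^2$ and $P(|F-EF|>u)\le2e^{-u^2/(2L^2)}$.
* *Sudakov–Fernique* (Adler & Taylor 2007, Theorem 2.2.3). If continuous Gaussian processes $U,U'$ on a compact set have equal means and $E(U_a-U_b)^2\le E(U'_a-U'_b)^2$ for all $a,b$, then $E\max U\le E\max U'$.
* *Matrix deviation* (Liaw et al. 2017, Theorem 1.1). For $Y$ as in Proposition 7, bounded $T$ and $g\sim N(0,I)$, we have $E\sup_{u\in T}\big|\|Yu\|_2-\sqrt n\|u\|_2\big|\le c_0K^2E\sup_{u\in T}|g^\top u|$, with $c_0$ absolute.

Put $\psi(t)=\{t+a_2(t)/a_1(t)\}/2$. The ratio $a_2/a_1$ is the mean of the density proportional to $ye^{-ty-y^2/2}$ on $y>0$, so its derivative in $t$ is minus a variance. Hence $t-\psi(t)$ is strictly increasing, with unique zero $t_*$.

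We have $a_2'=-2a_1$ and $a_1'=-a_0$. Thus $(t^2a_2)'=2t(a_2-ta_1)$, which shows that $\kappa=\max_t4t\sqrt{a_2(t)}$. By Cauchy–Schwarz, $2\psi'=a_0a_2/a_1^2-1\ge0$. The same inequality gives $2a_2(t_*)=E\{|Z|(|Z|-t_*)_+\}\le\sqrt{a_2(t_*)}$, and so $\kappa/2\le t_*$.

Below, $K_1$ is a constant that depends only on $K$ and may change between occurrences. We write $\sigma(v)=(v^\top\Sigma v)^{1/2}$, so that $\sigma(v)\le\sqrt K\|v\|_1$. The first lemma is the net argument from Milman's proof of Dvoretzky's theorem.

**Lemma 1.** *Under Condition A, $\|X\|=O_P(\sqrt p)$. For any deterministic 1-Lipschitz functions $F_p:\mathbb R^p\to\mathbb R$,*

$$\sup_\omega|F_p(X^\top\omega)-EF_p(h)|=o_P(\sqrt p).$$

*Proof.* Both $\|A\|^2$ and $r\|\Sigma\|$ are at most $\|\bar Q\|=o(p)$. We may therefore take $A=0$, and then each $X^\top\omega$ is distributed as $h$. Fix $\delta\in(0,1)$ and a $\delta$-net of the sphere with at most $(3/\delta)^r$ points. By concentration and a union bound, the largest deviation on the net is $O_P(\sqrt{r\|\Sigma\|})=o_P(\sqrt p)$. The choice $F_p=\|\cdot\|_2$, $\delta=1/2$ gives $\|X\|=O_P(\sqrt p)$. Passing from the net to the sphere costs at most $\delta\|X\|$, and $\delta$ is arbitrary. □

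**Lemma 2.** *Assume Condition A.*

*(a) $w(\tau)/\sqrt\tau\le K_1(\tau\sqrt p)^{1/4}$ for all $\tau>0$, and $\sqrt p/K_1\le\nu\le K_1\sqrt p$. This part does not use $\|\bar Q\|=o(p)$.*

*(b) $\sup_\tau|f(\tau)-w(\tau)|=o_P(\sqrt p)$.*

*(c) There is a deterministic sequence $\epsilon_p\to0$ such that*

$$\sup_{\tau\ge\epsilon_p\sqrt p}\frac{|f(\tau)-w(\tau)|}{\sqrt\tau}=o_P(p^{1/4}),\tag{5}$$

$$\Lambda^+:=\sup_{\tau\ge\epsilon_p\sqrt p}\frac{f(\tau)^2}\tau=\nu+o_P(\sqrt p),\qquad\Lambda^-:=\sup_{\tau\le\epsilon_p\sqrt p}\frac{f(\tau)^2}\tau\le\bar\lambda+o_P(\bar\lambda+\sqrt p).$$

*Proof.* (a) By (4) and the bound $(|y|-t)_+^2\le y^8/t^6$,

$$w(\tau)\le t\tau+\sqrt K\,E\|S_t(h)\|_2\le t\tau+K_1\sqrt p\,t^{-3}.$$

Take $t=(\sqrt p/\tau)^{1/4}$. The upper bound on $\nu$ follows because $T_\tau$ is constant for $\tau\ge\sqrt{Kp}$. For the lower bound, use $\operatorname{sign}(h)/\sqrt{Kp}\in T_{\sqrt p}$.

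(b) We have $f(\tau)=\max_\omega F(X^\top\omega)$ for the $\sqrt K$-Lipschitz function $F(y)=\max_{v\in T_\tau}y^\top v$. Lemma 1 gives the claim on a finite grid of mesh $\delta\sqrt p$ covering $[0,\sqrt{Kp}]$. The function $w$ is concave with $w(0)=0$, so its increments between grid points are at most $w(\delta\sqrt p)\le K_1\delta^{3/4}\sqrt p$. Both $f$ and $w$ are nondecreasing, and $\delta$ is arbitrary.

(c) Part (b) gives (5) if $\epsilon_p\to0$ slowly enough. By (a), the range $\tau\le\epsilon_p\sqrt p$ does not affect $\nu$ for large $p$. This proves the claim on $\Lambda^+$.

For $\Lambda^-$ we use the comparison of Chevet and Gordon. Let $g\sim N(0,I_r)$ be independent of $h$, and set

$$U_{\omega,v}=\omega^\top Xv,\qquad U'_{\omega,v}=\omega^\top Av+\sigma(v)\,\omega^\top g+h^\top v.$$

These processes have equal means. The mean squared increment of $U'$ exceeds that of $U$ by

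$$\{\sigma(v)-\sigma(v')\}^2+2(1-\omega^\top\omega')\{\sigma(v)\sigma(v')-v^\top\Sigma v'\}\ge0.$$

Hence $Ef(\tau)\le E\max_{v\in T_\tau}\|Av+\sigma(v)g\|_2+w(\tau)$. Let $\Pi$ be the projection onto the range of $A$. Since $Av$ is orthogonal to $(I-\Pi)g$,

$$\|Av+\sigma(v)g\|_2\le(v^\top\bar Qv)^{1/2}+\sigma(v)\{(\|g\|_2-\sqrt r)_++\|\Pi g\|_2\}.$$

The term in braces has mean at most $\sqrt2+\sqrt K$. On $T_\tau$ we have $v^\top\bar Qv\le\bar\lambda\tau$ and $\sigma(v)\le\sqrt K\tau$. The latter bound also gives $\operatorname{Var}f(\tau)\le K\tau^2$. For $\tau\le\sqrt p$ we conclude that

$$E\left(\frac{f(\tau)}{\sqrt\tau}-\sqrt{\bar\lambda}\right)_+\le\frac{w(\tau)+K_1\tau}{\sqrt\tau}\le K_1(\tau\sqrt p)^{1/4}.$$

Fix $\delta>0$ and sum over $\tau=\epsilon_p\sqrt p(1+\delta)^{-i}$, $i\ge0$. The series is geometric, with sum $O(\epsilon_p^{1/4}p^{1/4})$. As $f$ is nondecreasing, $\sqrt{\Lambda^-}\le\sqrt{(1+\delta)\bar\lambda}+o_P(p^{1/4})$. Again $\delta$ is arbitrary. □

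### Proofs.

*Proof of Proposition 1.* A nonzero solution has $v^\top Qv\ge\lambda\|v\|_1$ and $v^\top Qv>0$. The objective at $av$ therefore has positive derivative at $a=1$. This forces $\|v\|_C=1$, and hence $\lambda\le\lambda_0$. Conversely, $v_0$ has nonnegative objective when $\lambda\le\lambda_0$, so a nonzero solution exists. At $\lambda_0$ the optimal value is zero, which identifies the solutions there.

For $\lambda<\lambda_0$, optimality of $v$ and (3) give

$$\lambda(\|v\|_1-\tau_0)\le v^\top Qv-\lambda_0\tau_0\le\lambda_0(\|v\|_1-\tau_0).$$

Thus $\|v\|_1\ge\tau_0$, and then $v^\top Qv\ge\lambda_0\tau_0$. At $\lambda_0$ both bounds follow from the choice of $v_0$. □

We also record the optimality condition. Since $u^\top Qu\ge2v^\top Qu-v^\top Qv$, a nonzero solution $v$ maximizes the concave function $2v^\top Qu-\lambda\|u\|_1$ over $\|u\|_C\le1$. Therefore, for a subgradient $z$ of $\|\cdot\|_1$ at $v$,

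$$Qv=\mu Cv+\frac\lambda2z,\qquad\mu=v^\top Qv-\frac\lambda2\|v\|_1\ge\frac12v^\top Qv.\tag{6}$$

For $v_0$ we have $\mu=\lambda_0\tau_0/2$.

*Proof of Proposition 2 and Corollary 1.* For a unit vector $v$,

$$\frac{\|Xv\|_2^2}{\|v\|_1}=\max_{t\ge0}4t(\|Xv\|_2-t\|v\|_1),$$

and the maximum is attained at $t=\|Xv\|_2/(2\|v\|_1)$. Write $\|Xv\|_2=\max_\omega\omega^\top Xv$ and maximize over $v$ using (4). This gives $\lambda_0=\max_t4tH(t)$ and the last assertion of the proposition. It also shows that $\|Xv_0\|_2/(2\tau_0)=\lambda_0/(2\|Xv_0\|_2)$ maximizes $tH(t)$, and so is at most $t_0$.

By (6), a nonzero solution satisfies $\mu v=S_{\lambda/2}(Qv)=\|Xv\|_2S_t(X^\top\omega)$, with $t$ and $\omega$ as stated. By Proposition 1, $t\le\lambda_0/(2\|Xv_0\|_2)\le t_0$. The bound on $t_0$ holds because $t(a-t)_+$ is strictly decreasing on $[a/2,a]$ and vanishes beyond $a$. Corollary 1 is the case $X=l^\top$. □

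*Proof of Proposition 3.* Let $v$ be a nonzero solution with $k=M$ nonzero components. Put $\varsigma=\sigma_{\min}(C)$ and $x=\tau_0\sqrt{\varsigma/k}$. Since $\|v\|_1\le\sqrt{k/\varsigma}$, Proposition 1 gives

$$x\le1,\qquad R_k\ge\Lambda_k\ge v^\top Qv/\|v\|_1\ge x\lambda_0.\tag{7}$$

(a) Let $C=I$. Choose $i$ with $|v_{0i}|=\|v_0\|_\infty$, and put $\alpha=\tau_0\|v_0\|_\infty\ge1$. By (6),

$$|q_i^\top v_0|=\lambda_0(\alpha+1)/2\ge\lambda_0\sqrt\alpha.$$

The weights $|v_{0j}|/\|v_0\|_\infty$ lie in $[0,1]$ and sum to $\tau_0^2/\alpha\le k$. By Cauchy–Schwarz,

$$(q_i^\top v_0)^2\le\tau_0\sum_j|v_{0j}|Q_{ij}^2\le\alpha\|q_i(k)\|_2^2.$$

Hence $R_k\ge\lambda_0$.

For general $C$, some $i$ has $|q_i^\top v_0|\ge v_0^\top Qv_0/\tau_0=\lambda_0$. Let $t$ be the $k$th largest magnitude in $q_i$. Then $\|S_t(q_i)\|_2^2+kt^2\le\|q_i(k)\|_2^2$, and

$$\lambda_0\le\|S_t(q_i)\|_2\|v_0\|_2+t\tau_0\le\|q_i(k)\|_2\sqrt{\|v_0\|_2^2+\tau_0^2/k}\le R_k\sqrt{1+x^2}.$$

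Combine this with (7) and the inequality $\max\{x,(1+x^2)^{-1/2}\}\ge0.78$.

(b) The upper bound follows from Proposition 1. Let $C=I$, and let $y$ retain the $k$ entries of $v_0$ of largest magnitude. The usual bound for best $k$-term approximation gives

$$1-\|y\|_2^2=\|v_0-y\|_2^2\le\frac{\|y\|_1}k(\tau_0-\|y\|_1)\le\frac{x^2}4.$$

By (6),

$$y^\top Qv_0=\frac{\lambda_0}2(\tau_0\|y\|_2^2+\|y\|_1)\ge\lambda_0\|y\|_2\sqrt{\tau_0\|y\|_1}.$$

Thus $y^\top Qy\ge(y^\top Qv_0)^2/(\lambda_0\tau_0)\ge\lambda_0\|y\|_1\|y\|_2^2$, and $\Lambda_k\ge\lambda_0\sqrt{1-x^2/4}$. Together with (7), this gives $\Lambda_k\ge2\lambda_0/\sqrt5$.

For general $C$ we use Maurey's sampling argument (Pisier 1981). Let $y$ be the average of $k$ independent vectors, each equal to $\tau_0\operatorname{sign}(v_{0j})e_j$ with probability $|v_{0j}|/\tau_0$. Then $\|y\|_0\le k$, $\|y\|_1=\tau_0$, $Ey=v_0$ and $E\|y\|_C^2\le1+\chi x^2$. By Jensen's inequality,

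$$\lambda_0\tau_0\le E\,y^\top Qy\le\Lambda_k\tau_0\sqrt{1+\chi x^2}.$$

Use this bound if $x^2\le\chi^{-1/2}$, and (7) otherwise. □

*Proof of Proposition 4.* Proposition 2 and homogeneity give

$$4t\|S_t(X^\top u)\|_2\le\lambda_0\|u\|_2^2\qquad\text{for all }u\in\mathbb R^r,\ t\ge0.\tag{8}$$

Take $t=t_*$ and $u\sim N(0,I_r)$, so that each $x_j^\top u$ is standard normal. Squaring and taking expectations yields $\kappa^2p\le\lambda_0^2r(r+2)$. Since $|Q_{ij}|\le1$, we have $\lambda_0\tau_0=v_0^\top Qv_0\le\tau_0^2$. Hence $M\ge\tau_0^2\ge\lambda_0^2$, which proves the bound.

For sharpness we use Propositions 5 and 6, whose proofs do not depend on this one. Fix $\epsilon>0$ and let $Y$ be a standard Gaussian matrix with $r-1$ rows and $p'=\lceil(1+\epsilon)p\rceil$ columns. Then $\Lambda(Y^\top Y)=(\kappa+o_P(1))\sqrt{p'}$, and all but $o_P(p)$ columns have squared norm at least $r/(1+\epsilon)$.

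Put $k=\lceil(1+\epsilon)^4\kappa^2p/r^2\rceil$. Normalize $p-k$ of these columns and let $Q'$ be their Gram matrix. Passing to a principal submatrix does not increase $\Lambda$, and $\Lambda(DQD)\le\|D\|^2\Lambda(Q)$ for diagonal $D$. Thus $\Lambda(Q')\le\sqrt k$ w.h.p.

Let $Q$ be block diagonal, with blocks $Q'$ and the $k\times k$ matrix of ones. The value of $\Lambda$ at a block diagonal matrix is the largest of its values at the blocks. Hence $\Lambda(Q)=\sqrt k$, attained by the constant vector on the block of ones. This gives $M\le k$, and $\epsilon$ is arbitrary. □

*Proof of Proposition 5.* (a) We have $\lambda_0=\max(\Lambda^-,\Lambda^+)$. By Lemma 2, it remains to show that $\sqrt{\lambda_0}\ge\sqrt{\bar\lambda}-o_P(p^{1/4})$. Let $\bar v$ attain $\Lambda(\bar Q)$, with $\|\bar v\|_C=1$. The variable $\|X\bar v\|_2$ has second moment $\bar\lambda\|\bar v\|_1$. Its variance is at most

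$$\sigma(\bar v)^2\le\sqrt K\|\bar v\|_1\sqrt{K\|\Sigma\|}=\|\bar v\|_1\,o(\sqrt p).$$

Chebyshev's inequality and $\lambda_0\ge\|X\bar v\|_2^2/\|\bar v\|_1$ give the claim.

(b) W.h.p. $\Lambda^-<\Lambda^+$, so $\tau_0>\epsilon_p\sqrt p$. By (5) and Lemma 2(a),

$$\sqrt\nu-o_P(p^{1/4})\le f(\tau_0)/\sqrt{\tau_0}\le K_1(\tau_0\sqrt p)^{1/4}+o_P(p^{1/4}).$$

Hence $\tau_0\ge\sqrt p/K_1$ w.h.p. Proposition 1 gives $M\ge\tau_0^2/K$.

(c) W.h.p. $\lambda_0>\Lambda^+$, so $\tau_0<\epsilon_p\sqrt p$. Apply (6) to $v_0$. We have $\|z\|_2^2\ge M$, $\|Qv_0\|_2\le\|X\|\sqrt{\lambda_0\tau_0}$ and $\|Cv_0\|_2\le\sqrt K$. Therefore

$$\sqrt M\le2\|X\|\sqrt{\tau_0/\lambda_0}+\sqrt K\tau_0=o_P(\sqrt p).\qquad\square$$

*Proof of Proposition 6.* Let $y=S_t(X^\top\omega)$. Uniformly in $\omega$ and $t\ge0$,

$$\frac{\|y\|_0}p=a_0(t)+o_P(1),\qquad\frac{\|y\|_1}p=a_1(t)+o_P(1),\qquad\frac{\|y\|_2^2}p=a_2(t)+o_P(1).\tag{9}$$

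To see this for fixed $t$, apply Lemma 1 to $\|S_t(u)\|_2$ and to $p^{-1/2}\sum_j\varphi(u_j)$. Here $\varphi$ is $(|\cdot|-t)_+$, or a Lipschitz approximation from above or below to the indicator of $\{|\cdot|>t\}$. The expectations have the stated limits because $p^{-1}\sum_j|\Sigma_{jj}-1|\to0$ and $\operatorname{Var}\|S_t(h)\|_2\le\|\Sigma\|=o(p)$. Uniformity in $t$ follows from monotonicity, since the $a_k$ are continuous and vanish at infinity.

For $v=y/\|y\|_2$, identity (4) gives

$$\|y\|_2+t\|v\|_1=\omega^\top Xv\le\|Xv\|_2\le H(t)+t\|v\|_1.$$

By (9), uniformly in $\omega$ and in bounded $t$,

$$\frac{\|v\|_1}{\sqrt p}=\frac{a_1(t)}{\sqrt{a_2(t)}}+o_P(1),\qquad\frac{\|Xv\|_2}{2\|v\|_1}=\psi(t)+o_P(1).\tag{10}$$

Taking $t=t_*$ and any $\omega$ produces a unit vector $v_*$ with

$$\|v_*\|_1\asymp\sqrt p\ \text{ w.h.p.},\qquad v_*^\top Qv_*/\|v_*\|_1=(\kappa+o_P(1))\sqrt p.\tag{11}$$

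Since $\Lambda^+=\nu+o_P(\sqrt p)$, this shows that $\nu\ge(\kappa-o(1))\sqrt p$. Conversely, $w(\tau)-t\tau\le(E\|S_t(h)\|_2^2)^{1/2}$ by (4), and $16t^2E(|h_j|-t)_+^2\le\kappa^2\Sigma_{jj}^2$. Hence

$$\frac{w(\tau)^2}\tau=\max_{t\ge0}4t\{w(\tau)-t\tau\}\le\kappa\Big(\sum_j\Sigma_{jj}^2\Big)^{1/2}=(\kappa+o(1))\sqrt p.$$

Thus $\nu/\sqrt p\to\kappa$. We prove (b) first.

(b) Represent a nonzero solution as in Proposition 2. Its objective is nonnegative, so

$$t=\frac\lambda{2\|Xv\|_2}\le\frac{\|Xv\|_2}{2\|v\|_1},\tag{12}$$

with equality if $\lambda=\lambda_0$. By (9), w.h.p. all solutions with $\|v\|_0\ge\epsilon p$ have $a_0(t)\ge\epsilon/2$, so their thresholds are bounded. For these solutions, (10) and (12) give $t-\psi(t)\le o_P(1)$ uniformly. Therefore $t\le t_*+o_P(1)$, and $\|v\|_0\ge(\rho-o_P(1))p$.

(a) The second case is Proposition 5(c). In the first case, Proposition 5(b) and part (b) give $M\ge(\rho-o_P(1))p$. For $v_0$ there is equality in (12), so its threshold converges to $t_*$. Hence $M\le\|v_0\|_0=(\rho+o_P(1))p$.

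(c) Let $x_i$ be a column of largest norm. By (9), $\|x_i\|_2\to\infty$ in probability, and $\|q_i\|_2=\|X^\top x_i\|_2=(1+o_P(1))\sqrt p\,\|x_i\|_2$. Since $R_k\ge\sqrt{k/p}\,\|q_i\|_2$,

$$m_{\lambda_0}\le1+(1+o_P(1))\lambda_0^2/\|x_i\|_2^2=o_P(p).$$

A nonzero iterate $v^{(k)}$ is proportional to $S_{t_k}(X^\top\omega_k)$ for some $\omega_k$, with $t_k=\lambda/(2\|Xv^{(k-1)}\|_2)$. Its objective is nonnegative, so $\lambda\le\lambda_0$. By (9) at $t=0$,

$$t_1\le\frac{\lambda_0}{2\|X\|}=\frac\kappa2+o_P(1)\le t_*+o_P(1).$$

Fix $\delta>0$. If $t_k\le t_*+\delta$ and $v^{(k)}\ne0$, then (10) and the argument for (12) give $t_{k+1}\le\psi(t_*+\delta)+o_P(1)$. The error does not depend on $k$ or $\lambda$, and $\psi(t_*+\delta)<t_*+\delta$. By induction, w.h.p. all nonzero iterates have $t_k\le t_*+\delta$. Now apply (9) with $\delta$ small.

Finally, the proofs of both propositions use the distribution of $X$ only through Lemma 1 and through bounds on $f$. Replacing $X$ by $XD$ preserves the conclusion of Lemma 1, because $\|XD-X\|=o_P(\sqrt p)$. It changes $f$ by a factor $1+o_P(1)$ uniformly in $\tau$, because $DT_\tau\subset(1+K\|D-I\|)T_\tau$, and likewise for $D^{-1}$. □

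*Proof of Corollary 2.* We have $V(\lambda)\ge(\lambda_0-\lambda)_+\tau_0$ and $V(\lambda_0)=0$, which gives the dual value. If $f(\tau)^2=\lambda_0\tau$, then (3) has a maximizer with $\|v\|_C=1$ and $\|v\|_1=\tau$, so $\tau\ge\tau_0$. Solutions of (2) are nonzero, so the second claim follows from Proposition 1. The limit follows from (10), since the threshold of $v_0$ converges to $t_*$. □

*Proof of Corollary 3.* Let $d$ be the mean difference. Then $l=D(\sqrt Nd+h)$, where $D$ contains the reciprocals of the pooled standard deviations. Concentration and $\log p=o(n)$ give $\|D-I\|=o_P(1)$. Here $\bar Q=Ndd^\top+\Sigma$ has norm $O(\sqrt{sp})+o(p)=o(p)$.

We have $(d^\top v)^2\le\gamma^2\sqrt s\,\|v\|_1\|v\|_2$, with equality at $v=d$. Also $\Lambda(\Sigma)\le\|\Sigma\|^{1/2}$, because $\sigma(v)\le\|v\|_1$. As $\Lambda$ is monotone and subadditive, $\bar\lambda/\sqrt p\to\beta$. Proposition 6 proves (a).

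Put $L=\sqrt N\gamma$ and $\eta=\max_{j\notin J}|l_j|$. Note that $\|h\|_\infty\le\sqrt{2\log p}$ w.h.p. In (b), $L^2/\log p\to\infty$. Thus $\eta=o_P(L)$, and $|l_j|=(1+o_P(1))L$ uniformly on $J$. For $t\le\eta$,

$$4t\|S_t(l)\|_2\le4\eta\|l_J\|_2+\Lambda(Dhh^\top D)=(\kappa+o_P(1))\sqrt p,$$

by Proposition 2 and by Propositions 5 and 6 with $A=0$. On the other hand, $\lambda_0=(\beta+o_P(1))\sqrt p$. Hence w.h.p. $\eta<t_0\le\|l\|_\infty/2<\min_{j\in J}|l_j|$, and Proposition 2 proves (b).

In (c), w.h.p. $\eta<\min_{j\in J}|l_j|$, since $3>2\sqrt2$. The vector $v=S_\eta(l)/\|S_\eta(l)\|_2$ then has support $J$. By (4), it solves (2) with $\tau=\|v\|_1$. □

*Proof of Proposition 7.* Let $\Delta(\tau)=\max_{v\in T_\tau}\big|\|Xv\|_2-\sqrt n\,\sigma(v)\big|$. The matrix deviation inequality gives $E\Delta(\tau)\le K_1w(\tau)$. Apply Lemma 2(a) and sum over a dyadic grid. For every deterministic $\epsilon_p\to0$ we obtain

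$$\sup_{\tau\le\epsilon_p\sqrt p}\Delta(\tau)/\sqrt\tau=o_P(p^{1/4}).\tag{13}$$

On this range of $\tau$, it follows that $f(\tau)^2/\tau\le n\Lambda(\Sigma)+o_P(\sqrt p)$.

The same inequality for a single point gives $E\big|\|x_j\|_2-\sqrt n\big|\le K_1$. So all but $o_P(p)$ columns satisfy $\|x_j\|_2\ge\sqrt n-n^{1/4}$. Square (8) with $t=t_*$ and average over $u\sim N(0,I_n/n)$. This gives $\lambda_0\ge(\kappa-o_P(1))\sqrt p$.

Hence $P(\tau_0\le\epsilon_p\sqrt p)\to0$ for every $\epsilon_p\to0$, which means that $\sqrt p/\tau_0=O_P(1)$. Finally, $M\ge\tau_0^2$. □

*Proof of Proposition 8.* Since $n=O(\sqrt{sp})=o(p)$, the assumptions of Proposition 6 hold. So does (13), whose proof needs only that the diagonal of $\Sigma$ be bounded. Consequently, for any $\epsilon_p\to0$, uniformly over unit vectors with $\|v\|_1\le\epsilon_p\sqrt p$,

$$v^\top Qv=n+n\theta(\xi^\top v)^2+o_P(\sqrt p)(\|v\|_1+\sqrt s).\tag{14}$$

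We always enlarge $\epsilon_p$ so that $\epsilon_p\sqrt p\ge\sqrt s$. Write $\zeta=|\xi^\top v|$, and note that $\zeta^2\le\zeta\le\|v\|_1/\sqrt s$.

(a) Fix $\delta>0$ and suppose that a solution has $\zeta\ge\delta$. All error terms below are uniform over such solutions. Let $J$ be the support of $\xi$, and let $X_J$ consist of the corresponding columns. By (6),

$$\tfrac12\|Xv\|_2^2\,\delta\le\mu\|v_J\|_2\le\|(Qv)_J\|_2\le\|X_J\|\,\|Xv\|_2.$$

Lemma 2 gives $\|X_J\|\le f(\sqrt s)=o_P(\sqrt p)$, so $v^\top Qv=o_P(p)$. Comparison with the vector $v_*$ in (11) forces $\lambda\ge(\kappa-o_P(1))\sqrt p$. Hence $\|v\|_1\le v^\top Qv/\lambda=o_P(\sqrt p)$, and (14) applies with a slowly decreasing $\epsilon_p$. Comparing $v$ with $e_1$, and using $\|v\|_1\ge\delta\sqrt s$, we get

$$\lambda(\|v\|_1-1)\le v^\top Qv-Q_{11}\le(\beta+o_P(1))\sqrt p\,\|v\|_1.$$

Since $\|v\|_1\ge\delta\sqrt s\to\infty$ and $\beta<\kappa$, this contradicts the lower bound on $\lambda$ w.h.p.

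(b) By (14), the objective at $\xi$ is $n+(\beta-\ell+o_P(1))\sqrt{sp}$. So w.h.p. every solution is nonzero. As $\lambda>\Lambda^+$ w.h.p., Lemma 2(c) shows that every solution has $\|v\|_1\le\epsilon_p\sqrt p$. By (14), its objective is at most $n+\{(\beta-\ell)\zeta+o_P(1)\}\sqrt{sp}$. Hence $\zeta\to1$.

(c) Use (4), the bound $a_2(u)\le e^{-u^2/2}$, and $t^2=2(1+\theta)\log(p/s)$. These give $w(\sqrt s)=O(\sqrt{s\log(p/s)})$, and so $\Delta(\sqrt s)=o_P(\sqrt n)$. Since $\xi$ is feasible, every solution of (2) satisfies

$$\sqrt{1+\theta\zeta^2}\ge\sigma(v)\ge\sigma(\xi)-o_P(1)=\sqrt{1+\theta}-o_P(1).\qquad\square$$
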